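# How much symmetrization resistance survives tensorization? Exponential and geometric vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent symmetrizer of a random vector $X$ is an independent vector $Y$ for which $X+Y$ is symmetric about the origin. Li proved that symmetrizers of an exponential variable, and integer-valued symmetrizers of a geometric variable, have at least as much Rényi entropy as $X$. We ask what remains of this when $X$ has $n$ independent coordinates.

For geometric coordinates, $\mathbb Z^n$-valued $Y$ and every order $\alpha\ge1$, we prove that $H_\alpha(Y)\ge\frac12H_\alpha(X)$. The constant $\frac12$ is optimal in every even dimension. For exponential coordinates and $n\ge2$, the differential entropies of symmetrizers are unbounded below. Such a symmetrizer can put almost all of its mass on a subspace of dimension $\lceil n/2\rceil$, but it charges no set of smaller dimension and is never purely singular. The main tool is an $L^2$ inequality for product test functions, which tensorizes with no loss.

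## 1. Introduction

Subtracting an independent copy makes any random vector symmetric. A distribution resists symmetrization if no other independent summand achieves this with less randomness. Precisely, $Y$ is an *independent symmetrizer* of an $\mathbb R^n$-valued $X$ if it is independent of $X$ and $X+Y\overset d=-(X+Y)$.

Kagan, Mallows, Shepp, Vanderbei and Vardi [4] proved that symmetrizers of an asymmetric Bernoulli variable $X$ have variance at least $\operatorname{Var}(X)$, and Pal [8] found a second proof. Madiman and Pollard [6] proved the analogue for Shannon entropy. They call $X$ *entropic symmetrization resistant with constant $c$* if every symmetrizer satisfies $H(Y)\ge cH(X)$, and they obtain multidimensional results on $\{0,1\}^d$ under suitable constraints. Li [5] treated exponential variables, and geometric variables with integer-valued symmetrizers. He showed that $-X$ minimizes the variance and all Rényi entropies, and that every symmetrizer of an exponential variable is absolutely continuous.

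We study vectors with independent exponential or geometric coordinates, with no restriction on the dependence between the coordinates of $Y$. Each $Y_i$ symmetrizes $X_i$, so Li's variance bound holds coordinatewise. For discrete entropy the same observation gives only the constant $1/n$. The best dimension-free constant turns out to be $1/2$.

**Theorem 1.1** (Entropic resistance with constant one half). *Let $X$ have independent coordinates $X_i\sim\mathrm{Geom}(p_i)$, $1\le i\le n$, and let $\alpha\in[1,\infty]$.*

1. *Every $\mathbb Z^n$-valued independent symmetrizer $Y$ of $X$ satisfies*
$$H_\alpha(Y)\ge\tfrac12H_\alpha(X).$$
2. *If all $p_i$ equal $p$, then, with the infimum over such $Y$,*
$$\lim_{p\to0}\ \inf_Y\frac{H_\alpha(Y)}{H_\alpha(X)}=\frac{\lceil n/2\rceil}{n}.$$

We do not determine the best constant for $\alpha<1$; see Remark 3.8. In the continuous case, half of the dimension takes the place of half of the entropy.

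**Theorem 1.2** (Singular symmetrizers). *Let $X$ have independent coordinates $X_i\sim\mathrm{Exp}(\lambda_i)$, $1\le i\le n$.*

1. *The law of every independent symmetrizer vanishes on sets of zero $\lceil n/2\rceil$-dimensional Hausdorff measure. For each $\varepsilon>0$, some symmetrizer gives mass at least $1-\varepsilon$ to a subspace of dimension $\lceil n/2\rceil$.*
2. *No independent symmetrizer is purely singular. If $n\ge2$, the mass of the singular part can be any number in $[0,1)$.*
3. *If $n\ge2$ and $\alpha>0$, the infimum of $h_\alpha(Y)$ over absolutely continuous independent symmetrizers is $-\infty$.*

Behind both theorems is an inequality for which $-X$ stays extremal in every dimension.

**Theorem 1.3** (Product inequality and concentration bounds). *Let $X$ be as in Theorem 1.1 or 1.2, and let $Y$ be an independent symmetrizer, $\mathbb Z^n$-valued in the geometric case. For all $\varphi_1,\dots,\varphi_n$ in $L^2(\mathbb R)$, respectively $\ell^2(\mathbb Z)$,*
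$$\mathbb E\prod_{i=1}^n|\varphi_i(Y_i)|\le\prod_{i=1}^n\|f_{X_i}\|_2\,\|\varphi_i\|_2 .\tag{1.1}$$
*Equality holds for $Y\overset d=-X$ and $\varphi_i=f_{-X_i}$. In particular, with $q_i=1-p_i$,*
$$\mathbb P(Y\in A_1\times\dots\times A_n)\le\prod_{i=1}^n\sqrt{\frac{\lambda_i|A_i|}2},\qquad\text{respectively}\qquad\prod_{i=1}^n\sqrt{\frac{p_i|A_i|}{1+q_i}} .\tag{1.2}$$

The proofs start by rewriting Li's inversion formula: the law of $-Y$ is the image of the law of $Y$ under a tensor product of orthogonal operators. Thus one tensor is nonnegative in two different product coordinate systems. In each system, a maximizing product vector must have factors of constant sign, as in the Perron–Frobenius theory of multilinear forms [1]. Using both systems reduces (1.1) to Li's hazard-rate argument.

Inequality (1.1) gives Theorem 1.1(1) for $\alpha\ge2$. For smaller orders we use a local version of the same idea, in which two reflections of a plane are alternated as in Grover's search algorithm [2].

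Throughout, $[n]=\{1,\dots,n\}$, and $X'$ is an independent copy of $X$. We write $\mu$ and $\nu$ for the laws of $Y$ and $-Y$. The operator $K_i$ is convolution with the law of $X_i$ in the $i$-th variable, and $K_I=\prod_{i\in I}K_i$. Every subvector $Y_I$ symmetrizes $X_I$, and independent symmetrizers of disjoint blocks of coordinates combine into a symmetrizer of $X$.

## 2. Exponential symmetrization

**Definition 2.1** (Continuous Rényi entropy). If $Y$ has density $f$, then $h_\alpha(Y)=\frac1{1-\alpha}\log\int f^\alpha$, with the usual limits at $\alpha=1$ and $\alpha=\infty$. This quantity is nonincreasing in $\alpha$.

After rescaling the coordinates, we assume in this section that all $\lambda_i=1$. Put $U_i=2K_i-1$. Its Fourier multiplier is $(1+\mathrm it_i)/(1-\mathrm it_i)$. Hence $U_i$ is orthogonal on real $L^2$ and preserves the total mass of finite signed measures.

**Proposition 2.2** (Reflection formula). *An independent $Y$ symmetrizes $X$ if and only if $\hat\mu(t)\prod_j(1+\mathrm it_j)$ is real for all $t$. This is equivalent to*
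$$\nu=U_1\cdots U_n\,\mu.\tag{2.1}$$

*Proof.* The characteristic function of $X+Y$ is $\hat\mu(t)\prod_j(1-\mathrm it_j)^{-1}$. It is real exactly when it equals its conjugate $\hat\nu(t)\prod_j(1+\mathrm it_j)^{-1}$. ∎

For $n=1$, formula (2.1) gives $\mu\le2K\mu$, which recovers Li's absolute continuity. In the plane there is a counterexample, whose diagonal part recalls the Marshall–Olkin distribution [7].

**Proposition 2.3** (Diagonal symmetrizer). *Let $n=2$ and $L>0$. With probability $L/(L+1)$, let $Y$ be uniform on the segment from $(-L,-L)$ to $(L,L)$. Otherwise let $Y=-X'-(L,L)$. Then $Y$ symmetrizes $X$.*

*Proof.* With $u=t_1+t_2$,
$$(L+1)(1+\mathrm it_1)(1+\mathrm it_2)\hat\mu(t)=(1-t_1t_2+\mathrm iu)\frac{\sin Lu}{u}+e^{-\mathrm iLu},$$
and the right side is real. ∎

The next lemma is the hazard-rate argument of [5], with the symmetry assumption removed.

**Lemma 2.4.** *Let $n=1$. If $h\in L^1$, $h\ge0$ and $Uh\ge0$, then $\|h\|_2\le\|f_X\|_2\|h\|_1$.*

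*Proof.* Put $g=Kh$ and $H(x)=\int_{-\infty}^xh$. Since $g'=h-g$, we have $\int_{-\infty}^xg=H-g$. The hypothesis reads $2g-h\ge0$, and integrating it gives $H-2g\ge0$. Thus $h\le H$, and $\int h^2\le\int hH=\frac12\|h\|_1^2$. Finally, $\|f_X\|_2^2=\frac12$. ∎

*Proof of Theorem 1.3, exponential case.* We use induction on $n$. The case $n=1$ follows from Lemma 2.4 and the Cauchy–Schwarz inequality.

**Step 1: smoothing.** Adding a small independent centered Gaussian vector to $Y$ gives another symmetrizer. If (1.1) holds for these, weak convergence gives it for $Y$ and continuous compactly supported $\varphi_i$. General $\varphi_i$ follow by approximation and Fatou's lemma, since each $Y_i$ is absolutely continuous. We may therefore assume that $Y$ has a strictly positive density $f\in L^2$. By (2.1), the function $\tilde f(y)=f(-y)$ equals $U_1\cdots U_nf$.

**Step 2: signs of a maximizer.** Let $\tau>0$ be the supremum of
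$$T(\varphi)=\int f(y)\prod_i\varphi_i(y_i)\,dy$$
over $\|\varphi_i\|_2\le1$. Since $f$ is an $L^2$ limit of finite sums of product functions, $T$ is weakly sequentially continuous on this set. So the supremum is attained, and we may choose a maximizer with all $\varphi_i\ge0$.

Define $\tilde T$ in the same way from $\tilde f$. By orthogonality, $\tilde T$ also has supremum $\tau$, attained at $\psi_i=U_i\varphi_i$. Hence $\tilde T(|\psi_1|,\dots,|\psi_n|)\le\tilde T(\psi_1,\dots,\psi_n)$. As $\tilde f>0$, this forces $\prod_i\psi_i(y_i)\ge0$ almost everywhere. None of the $\psi_i$ is zero, so each has constant sign.

**Step 3: reduction to one dimension.** Put
$$h(x)=\int f(x,y_2,\dots,y_n)\prod_{i\ge2}\varphi_i(y_i)\,dy_2\cdots dy_n\ge0 .$$
Then $\tau\le\|h\|_2$, and the induction hypothesis gives $\|h\|_1\le\prod_{i\ge2}\|f_{X_i}\|_2$. By orthogonality of $U_2,\dots,U_n$,
$$U_1h(x)=\int\tilde f(x,y_2,\dots,y_n)\prod_{i\ge2}\psi_i(y_i)\,dy_2\cdots dy_n .$$
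Thus $U_1h$ has constant sign. Its integral equals $\int h>0$, so $U_1h\ge0$. Lemma 2.4 now gives $\tau\le\prod_i\|f_{X_i}\|_2$.

The stated equality is immediate, and taking $\varphi_i=\mathbf 1_{A_i}$ gives (1.2). ∎

**Remark 2.5.** For even $n$, the constant in the exponential case of (1.2) is also optimal. For $n=2$ and $A_1=A_2=[-L,L]$, the bound equals $L$, while Proposition 2.3 gives probability $L/(L+1)$. Let $L\to0$ and take products.

*Proof of Theorem 1.2.*

**Part 1.** Let $B$ be a cube of side $\delta\le1$. For even $n$, (1.2) gives $\mu(B)\le\delta^{n/2}$. For odd $n$, expand (2.1) in the inequality $\nu(B)\ge0$. The term containing no $K_i$ is $-\mu(B)$. Using that each $X_i$ has density at most $1$, and applying (1.2) to $Y_{I^c}$, we get
$$\mu(B)\le\sum_{I\ne\emptyset}2^{|I|}K_I\mu(B)\le\sum_{I\ne\emptyset}2^{|I|}\delta^{|I|}\delta^{(n-|I|)/2}\le3^n\delta^{(n+1)/2}.$$
Covering by cubes proves the first assertion. For the second, use Proposition 2.3 with large $L$ on $\lfloor n/2\rfloor$ disjoint pairs of coordinates, and take $Y_n=-X_n'$ if $n$ is odd.

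**Part 2.** Proposition 2.3 on one pair, with $Y_i=-X_i'$ elsewhere, gives singular mass $L/(L+1)$. The choice $Y=-X'$ gives $0$. It remains to exclude singular mass $1$.

For $I\subset[n]$, let $\mathcal N_I$ be the family of sets $\{y:y_I\in N\}$, where $N\subset\mathbb R^I$ is a Borel null set. Put $\mathcal N_\emptyset=\{\emptyset\}$. As in the Lebesgue decomposition, a finite signed measure $m$ splits uniquely as $P_Im+(1-P_I)m$, where $|P_Im|$ vanishes on $\mathcal N_I$ and the second part is carried by a member of $\mathcal N_I$.

On the measures dominated by a fixed finite measure, $P_I$ acts as restriction to a set. Hence the $P_I$ are commuting linear projections and obey Boolean identities. Moreover $P_\emptyset=1$, $P_IP_J=P_J$ for $I\subset J$, and $P_{[n]}m$ is the absolutely continuous part of $m$. We claim that
$$P_IK_i=K_iP_{I\setminus\{i\}}.\tag{2.2}$$
Indeed, let $m\ge0$. If its marginal on $I\setminus\{i\}$ is absolutely continuous, then so is the marginal of $K_im$ on $I$, by Fubini's theorem. If $m$ is carried by a member of $\mathcal N_{I\setminus\{i\}}\subset\mathcal N_I$, then so is $K_im$.

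For $I\ne\emptyset$ define
$$Q_I=(1-P_I)\prod_{j\in I}P_{I\setminus\{j\}} .$$
This projection selects the part of a measure for which $I$ is a minimal singular set of coordinates. Every singular set of coordinates contains a minimal one, so
$$P_J=\prod_{\emptyset\ne I\subset J}(1-Q_I)=\sum_{\mathcal F}(-1)^{|\mathcal F|}Q_{\mathcal F},\qquad Q_{\mathcal F}=\prod_{I\in\mathcal F}Q_I,\tag{2.3}$$
where $\mathcal F$ runs over all families of nonempty subsets of $J$.

By (2.2), $Q_I$ commutes with $K_i$ for $i\notin I$, and $Q_IK_i=0$ for $i\in I$. If $V$ is the union of the members of $\mathcal F$, then (2.1) gives
$$Q_{\mathcal F}\nu=(-1)^{|V|}\Big(\prod_{i\notin V}U_i\Big)Q_{\mathcal F}\mu .$$
Both $Q_{\mathcal F}\mu$ and $Q_{\mathcal F}\nu$ are nonnegative, and each $U_i$ preserves mass. So both measures vanish when $|V|$ is odd, and the sign can always be dropped.

Let $\Pi$ denote the marginal on the last coordinate. It follows that $\Pi Q_{\mathcal F}(\nu-\mu)$ equals $0$ if $n\in V$, and equals $(U_n-1)\Pi Q_{\mathcal F}\mu$ otherwise. Summing with (2.3), we obtain
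$$\Pi P_{[n]}(\nu-\mu)=(U_n-1)\,\Pi P_{[n-1]}\mu .\tag{2.4}$$

Suppose that $\mu$ is singular. Then so is $\nu$, and the left side of (2.4) vanishes. The multiplier of $U_n-1$ is nonzero away from the origin, so $\Pi P_{[n-1]}\mu=0$. Hence $P_{[n-1]}\mu=0$, which says that $(Y_1,\dots,Y_{n-1})$ is singular. Repeating the argument, we find that $Y_1$ is singular, a contradiction.

**Part 3.** By monotonicity in $\alpha$ and additivity over independent blocks, it suffices to treat $n=2$ and $\alpha<1$. Add an independent uniform vector on $[-\delta,\delta]^2$ to the symmetrizer of Proposition 2.3. The result is a symmetrizer with density $f=f_1+f_2$. Here $f_1$ has mass at most $1$ and is supported on a set of area $O_L(\delta)$, while $f_2$ is at most $e^{4\delta}/(L+1)$ times a translate of $f_{-X}$. By Hölder's inequality,
$$\int f^\alpha\le\int f_1^\alpha+\int f_2^\alpha\le O_L(\delta^{1-\alpha})+e^{4\alpha\delta}\alpha^{-2}(L+1)^{-\alpha}.$$
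Let $\delta\to0$ and then $L\to\infty$. ∎

## 3. Geometric symmetrization

**Definition 3.1** (Discrete Rényi entropy). If $Y$ has mass function $f$, then $H_\alpha(Y)=\frac1{1-\alpha}\log\sum f^\alpha$. The limiting cases are the Shannon entropy $H_1=H$ and $H_\infty(Y)=-\log\max f$. This quantity is nonincreasing in $\alpha$.

In this section $\mathbb P(X_i=k)=p_iq_i^k$ for $k\ge0$, and $Y$ is $\mathbb Z^n$-valued with mass function $f$. Let $S_ih(y)=h(y-e_i)$, so that $(1-q_iS_i)K_i=p_i$. Put
$$U_i=(1+q_i)K_i-q_iS_i^{-1}.$$
Its multiplier is $(1-q_ie^{-\mathrm it_i})/(1-q_ie^{\mathrm it_i})$. Hence $U_i$ is orthogonal and preserves mass. As in Proposition 2.2, $Y$ is a symmetrizer if and only if $\hat\mu(t)\prod_j(1-q_je^{-\mathrm it_j})$ is real, and this is equivalent to (2.1).

**Lemma 3.2.** *Let $n=1$. If $h\in\ell^1$, $h\ge0$ and $Uh\ge0$, then $\|h\|_2\le\|f_X\|_2\|h\|_1$.*

*Proof.* Put $g=Kh$ and $H(k)=\sum_{j\le k}h(j)$, so that $\sum_{j\le k}g(j)=H(k)-qg(k)/p$. The hypothesis reads $(1+q)g(k)\ge qh(k+1)$. Summing it up to $k$, and then using it once more, gives
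$$H(k)\ge\frac qp(1+q)g(k)+qh(k+1)\ge\frac qp\,h(k+1).$$
Therefore $H(k+1)^2-H(k)^2\ge\frac{1+q}p\,h(k+1)^2$. Sum over $k$ and note that $\|f_X\|_2^2=p/(1+q)$. ∎

*Proof of Theorem 1.3, geometric case.* Repeat the exponential proof with Lemma 3.2 in place of Lemma 2.4. In Step 1, convolve with symmetric, strictly positive mass functions tending to the point mass at $0$. ∎

Taking the $A_i$ in (1.2) to be single points gives
$$H_\infty(Y)\ge\tfrac12H_2(X).\tag{3.1}$$

**Proposition 3.3** (Diagonal symmetrizer). *Let $n=2$ and $p_1=p_2=p$, and let $L\ge1$ be an integer. Put $w=(1+q)/(2Lp+1+q)$. With probability $1-w$, let $Y$ be uniform on $\{(j,j):1-L\le j\le L\}$. Otherwise let $Y=-X'-(L,L)$. Then $Y$ symmetrizes $X$.*

*Proof.* With $u=t_1+t_2$, the expression $(2Lp+1+q)\,\hat\mu(t)\prod_j(1-qe^{-\mathrm it_j})$ equals
$$p\,\frac{\sin Lu}{\sin(u/2)}\Big(e^{\mathrm iu/2}-2q\cos\frac{t_1-t_2}2+q^2e^{-\mathrm iu/2}\Big)+(1+q)p^2e^{-\mathrm iLu}.$$
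Its imaginary part is $\big(p(1-q^2)-(1+q)p^2\big)\sin Lu=0$. ∎

*Proof of Theorem 1.1(2).* For $\alpha\ge1$ we have $\log\frac1p\le H_\alpha(X_i)\le\log\frac1p+1$. Take $L=\lceil p^{-1}\log\frac1p\rceil$ in Proposition 3.3. Then $w\le1/\log\frac1p$, and this pair has Shannon entropy at most
$$\log2+\log(2L)+2wH(X_1)=(1+o(1))\log\tfrac1p .$$
Use it on $\lfloor n/2\rfloor$ disjoint pairs, with $Y_n=-X_n'$ if $n$ is odd. This gives the upper bound.

For even $n$, the lower bound follows from (3.1). For odd $n$, expand $U_1\cdots U_nf\ge0$ and apply (1.2) to $Y_{I^c}$:
$$q^n\|f\|_\infty\le\sum_{I\ne\emptyset}2^{|I|}\|K_If\|_\infty\le\sum_{I\ne\emptyset}2^{|I|}p^{|I|}p^{(n-|I|)/2}\le3^np^{(n+1)/2}.$$
Hence $H_\alpha(Y)\ge\frac{n+1}2\log\frac1p-O(1)$. ∎

We now prepare the proof of Theorem 1.1(1) for $1<\alpha<2$. Let $g$ be the mass function of $Z=X+Y$. By symmetry, $g$ is the mass function of both $X+Y$ and $-X-Y$. Hence, for every $I\subset[n]$,
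$$\prod_{i\in I}(1-q_iS_i)g\ge0,\qquad\prod_{i\in I}(S_i-q_i)g\ge0,\qquad\prod_{i=1}^n(1-q_iS_i)g=\Big(\prod_ip_i\Big)f.\tag{3.2}$$
Call a positive function $h$ on $\mathbb Z$ *$q$-regular* if $h(k\pm1)\ge qh(k)$ for all $k$. By (3.2), $g$ is $q_i$-regular in its $i$-th variable. For $0<q<1$ define
$$(a(q),b(q))=\begin{cases}(1,\ q),&q\le3/7,\\ \big(1-q^2,\ 2q(1-q^2)\big),&3/7<q\le0.64,\\ \big(\sqrt{1-q^2},\ \sqrt{1-q^2}\big),&q>0.64.\end{cases}$$

**Lemma 3.4** (Alternating reflections). *There are $s_i,t_i\ge0$ with $s_i+q_it_i\le a(q_i)$ and $q_is_i+t_i\le b(q_i)$ such that*
$$\Big(\prod_ip_i\Big)f\le\prod_i(s_i+t_iS_i)\,g.$$

*Proof.* Write $q_i=\cos\theta_i$ with $0<\theta_i<\pi/2$, and put $e(\psi)=(\cos\psi,\sin\psi)$. Identify the operator $s+tS_i$ with the vector $u=se(\theta_i)+te(0)\in\mathbb R^2$. Then
$$1-q_iS_i=\sin\theta_i\;e(\pi/2),\qquad S_i-q_i=\sin\theta_i\;e(\theta_i-\pi/2).$$
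Fix $y$ and consider the multilinear form $T(u_1,\dots,u_n)=(u_1\cdots u_ng)(y)$. By (3.2), its coefficients are nonnegative in the orthonormal bases $\{e(0),e(\pi/2)\}$. They are also nonnegative in the orthonormal bases $\{e(\theta_i),e(\theta_i-\pi/2)\}$. In either system, replacing the coordinates of all the $u_i$ by their absolute values cannot decrease $T$.

Start from $u_i=1-q_iS_i$, where $T=(\prod_ip_i)f(y)$. For each $i$ with $q_i\le3/7$, first add $q_ie(0)$ to $u_i$, which turns it into $e(\theta_i)$. This cannot decrease $T$.

Now take absolute values alternately in the second and first systems. Lengths are preserved, and angles in $[0,\theta_i]$ are fixed. Any other angle is reflected, alternately by $\psi\mapsto2\theta_i-\psi$ and $\psi\mapsto-\psi$. Each reflection reduces its distance to $[0,\theta_i]$ by $\theta_i$, or to zero. After finitely many steps, every $u_i$ has an angle $\psi_i\in[0,\theta_i]$ that does not depend on $y$. Its coefficients $s_i,t_i$ are then nonnegative.

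If $q_i\le3/7$, then $(s_i,t_i)=(1,0)$. Otherwise
$$s_i+q_it_i=\langle u_i,e(\theta_i)\rangle=\sin\theta_i\cos(\theta_i-\psi_i),\qquad q_is_i+t_i=\langle u_i,e(0)\rangle=\sin\theta_i\cos\psi_i .$$
Both numbers are at most $\sqrt{1-q_i^2}$. If $3/7<q_i\le0.64$, then $\theta_i>\pi/4$, so one reflection suffices and $\psi_i=2\theta_i-\pi/2$. The two numbers then equal $1-q_i^2$ and $2q_i(1-q_i^2)$. ∎

In the next three lemmas $X\sim\mathrm{Geom}(p)$ is one-dimensional and $r=\alpha-1\in(0,1)$. Write $M_r[V]=(\mathbb EV^r)^{1/r}$, and put
$$D(k)=-\log M_r\big[q^{|X-k|}\big],\qquad\Delta=D(0)=\frac1r\log\frac{1-q^\alpha}{1-q},\qquad\Gamma=\frac1r\log\frac{1+q}{1+q^\alpha}.$$
Note that $H_\alpha(X)=\log\frac1p+\Delta$.

**Lemma 3.5.** *Let $h$ be $q$-regular, and let $s,t\ge0$ satisfy $s+qt\le a$ and $qs+t\le b$. Then, for all integers $y$ and $k$,*
$$sh(y)+th(y-1)\le\max\{ae^{D(k)},be^{D(k-1)}\}\,M_r[h(y+X-k)].$$

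*Proof.* Take $y=0$. By regularity, $(h(0),h(-1))=c_0(1,q)+c_1(q,1)$ with $c_0,c_1\ge0$. The left side is therefore at most $c_0a+c_1b$. Regularity also gives $h(x)\ge c_0q^{|x|}+c_1q^{|x+1|}$ for all $x$. Since $M_r$ is superadditive for $r<1$, we get $M_r[h(X-k)]\ge c_0e^{-D(k)}+c_1e^{-D(k-1)}$. ∎

The following lemma says that the two-sided geometric law has the least entropy among $q$-regular laws. A continuous Shannon-entropy analogue is known in differential privacy [3].

**Lemma 3.6.** *If $h$ is $q$-regular and summable, then*
$$\sum h^\alpha\le\frac{1+q^\alpha}{(1+q)^\alpha}\cdot\frac{p^\alpha}{1-q^\alpha}\,\|h\|_1^\alpha=\Big(\frac{p}{1+q}\,e^{-\Delta-\Gamma}\Big)^r\|h\|_1^\alpha .$$

*Proof.* List the values of $h$ as $h_1\ge h_2\ge\cdots$. The sites carrying the first $j$ values have at least two outside neighbours, so $h_{j+2}\ge qh_j$. Each of the sequences $(h_{2j-1})$ and $(h_{2j})$ is therefore the convolution of $f_X$ with a nonnegative sequence.

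If their sums are $m_1$ and $m_2$, Young's inequality gives $\sum h^\alpha\le(m_1^\alpha+m_2^\alpha)p^\alpha/(1-q^\alpha)$. Since $h_{2j}\ge h_{2j+1}\ge qh_{2j-1}$, we have $qm_1\le m_2\le m_1$. By convexity, $(m_1^\alpha+m_2^\alpha)/(m_1+m_2)^\alpha$ is largest at $m_2=qm_1$. ∎

**Lemma 3.7.** *For every $q\in(0,1)$ and $r\in(0,1)$ there is an integer $k$ such that*
$$\log\max\{a(q)e^{D(k)},\,b(q)e^{D(k-1)}\}\le\log(1+q)+\tfrac12\log p+\Gamma+\tfrac12\Delta .\tag{3.3}$$

*Proof.* Put $\ell=\log\frac1q$ and
$$d=\frac{q\ell}p=\int_0^1\frac{q\,dx}{x+q(1-x)} .$$
The function $d$ is increasing and concave in $q$, with $d(1)=1$. We have $\Gamma=-\log M_r[q^B]$, where $B$ is Bernoulli with mean $q/(1+q)$. Monotonicity of power means therefore gives
$$\log(1+q)\le\Delta\le d\le1,\qquad\Gamma\ge\log\frac{1+q}{1+q^2}.\tag{3.4}$$
For $k\ge1$, put $\omega=q^k=\mathbb P(X\ge k)$. Given $X\ge k$, the variable $X-k$ has the law of $X$. Applying Jensen's inequality with this event treated as one atom, we get
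$$D(k)\le J,\qquad D(k-1)\le J+(2\omega-1)\ell,\tag{3.5}$$
where $J=\omega\Delta+\ell\,\mathbb E(k-X)_+=\log\frac1\omega-(1-\omega)d+\omega\Delta$.

**Case 1: $q\le3/7$.** Take $k=0$. Since $D(-1)=\Delta+\ell$, the left side of (3.3) is $\Delta$. With $F(u)=(1+u)^2(1-u)$, the claim becomes
$$\frac1r\log\frac{F(q^\alpha)}{F(q)}\le\log F(q).$$
This is clear for $q\le1/3$, since $F(0)=1$ and $F$ increases on $[0,1/3]$. Now let $1/3<q\le3/7$. On $(0,q]$ we have $-F'/F=(3u-1)/(1-u^2)\le7/20$, and also $q-q^\alpha\le rq\ell\le r/e$. So the left side is below $0.13$, whereas $\log F(q)\ge\log\frac{400}{343}>0.15$.

**Case 2: $3/7<q\le0.64$.** Take $k=1$, so that $J=p\ell+q\Delta$. By (3.4) and (3.5), it suffices to prove
$$p\ell+(q-\tfrac12)\Delta\le R(q),\qquad\log(2q)+\tfrac12d\le R(q),\qquad\text{where }R(q)=\log\frac{1+q}{(1+q^2)\sqrt p}.$$
On this interval,
$$R'(q)=\frac1{1+q}-\frac{2q}{1+q^2}+\frac1{2p}$$
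satisfies $0\le R'\le\frac1{2p}\le\frac1q$.

Consider the first inequality. For $q\le\frac12$ we have $\Delta>\frac13$, so its left side is at most $p\ell-\frac13(\frac12-q)$. This function decreases and is below $0.461$ at $q=3/7$, while $R(3/7)>0.467$. For $q\ge\frac12$, the left side is at most $\frac12\log2+0.14<0.487$, while $R(1/2)>0.528$.

For the second inequality, $R(q)-\log(2q)-d/2$ is decreasing, so it suffices to check $q=0.64$. There the left side is below $0.644$ and $R>0.662$.

**Case 3: $q>0.64$.** Choose $k\ge1$ with $\omega=q^k\in[\frac25,\frac35]$. For $q\le\frac23$ take $k=2$, and otherwise take the first $k$ with $q^k\le\frac35$. By (3.4) and (3.5), it suffices to prove
$$\log\tfrac1\omega-(1-\omega)d+(\omega-\tfrac12)\Delta+(2\omega-1)_+\ell\le N(q):=\tfrac32\log(1+q)-\log(1+q^2).$$
The left side is convex in $\omega$. Evaluating it at $\omega=\frac25$ and $\omega=\frac35$ and using (3.4), we bound it by the larger of
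$$\log\tfrac52-\tfrac35d-\tfrac1{10}\log(1+q)\qquad\text{and}\qquad\log\tfrac53-\tfrac3{10}d+\tfrac15\ell .$$
Both expressions are convex in $q$, and $N$ is concave on $[0,1]$. It remains to check the two endpoints. At $q=0.64$ the expressions are below $0.391$ and $0.363$, while $N>0.398$. At $q=1$ they are below $0.247$ and $0.211$, while $N>0.346$. ∎

*Proof of Theorem 1.1(1).*

**Case 1: $\alpha\ge2$.** By (3.1),
$$H_\alpha(Y)\ge H_\infty(Y)\ge\tfrac12H_2(X)\ge\tfrac12H_\alpha(X).$$

**Case 2: $1<\alpha<2$.** For each coordinate, choose $k_i$ by Lemma 3.7 and let $C_i$ be the maximum in (3.3). Put $k=(k_1,\dots,k_n)$. Nonnegative combinations of translates of $g$ remain $q_i$-regular in the $i$-th variable. We may therefore apply Lemma 3.5 in one coordinate after another to the bound of Lemma 3.4. This gives
$$f(y)\le\Big(\prod_i\frac{C_i}{p_i}\Big)\,M_r[g(y+X-k)]\qquad(y\in\mathbb Z^n).$$
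Raise this to the power $r$ and average over $y$ with weights $f(y)$. By Hölder's inequality,
$$\sum_yf(y)^\alpha\le\Big(\prod_i\frac{C_i}{p_i}\Big)^r\sum_zg(z)\,g(z-k)^r\le\Big(\prod_i\frac{C_i}{p_i}\Big)^r\sum_zg(z)^\alpha .$$

Apply Lemma 3.6 on each line parallel to the first axis. This bounds $\sum g^\alpha$ by a constant times the corresponding sum for the marginal on the other coordinates. That marginal is again regular, so we can iterate. Together with (3.3), we obtain
$$H_\alpha(Y)\ge\sum_i\big(\log(1+q_i)+\Delta_i+\Gamma_i-\log C_i\big)\ge\frac12\sum_i\Big(\log\frac1{p_i}+\Delta_i\Big)=\frac12H_\alpha(X).$$

**Case 3: $\alpha=1$.** For $\beta>1$ we have $H(Y)\ge H_\beta(Y)\ge\frac12H_\beta(X)$. Let $\beta\downarrow1$. ∎

**Remark 3.8.** For $0<\alpha<1$, Theorem 1.1 gives only $H_\alpha(Y)\ge\frac12H(X)$. Resistance with constant $1$ fails for these orders too. Indeed, Proposition 3.3 with $L=\lceil p^{\alpha-2}\rceil$ gives, as $p\to0$,
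$$\sum f^\alpha\le(2L)^{1-\alpha}+w^\alpha\Big(\frac{p^\alpha}{1-q^\alpha}\Big)^2=O\big(p^{-(2-\alpha)(1-\alpha)}\big).$$
So the best dimension-free constant of order $\alpha$ is at most $1-\alpha/2$. Its value remains open.
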